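\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\cone}{cone}

\title{\textbf{On the sharp falsification of instrumental variable models with multi-valued instruments: A linear system of optimal size}}
\author{Claude}
\date{Autonomous unpublished manuscript}

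\begin{document}
\maketitle

\begin{abstract}
For a binary instrument, \citet{miranda} shows that random assignment, exclusion, and any linear restriction on the distribution of compliance types are compatible with the data exactly when a finite linear system is feasible, whatever the support of the outcome. For more instrument values that paper gives only necessary conditions. I give an explicit linear system that is sharp for every number $K$ of instrument values. It uses at most $2^{K^2}$ integrals of the observed sub-densities per treatment. The exponent is optimal: $2^{(1-o(1))K^2}$ such statistics are needed even with a binary treatment and no restriction on compliance. I also characterize the designs in which the earlier conditions are sharp and solve the three-valued case in closed form. Finally, every violation remains visible after a suitable recoding of the outcome into $K!$ categories, while some violations require $(K-O(\log K))!$ categories.
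\end{abstract}

\section{Introduction}

Let a treatment $X$ and an outcome $Y$ respond to an instrument $Z$ through the potential outcomes equations
\begin{align}
X_i=X_i(Z_i),\qquad Y_i=Y_i(X_i,Z_i).
\end{align}
The instrument takes $K$ values, the treatment takes $L$ values, and the outcome lies in an arbitrary measurable space. Instrumental variable (IV) analyses in the tradition of \citet{ia94} assume that (i) the instrument is randomly assigned, (ii) the response of the treatment to the instrument is restricted, for example by monotonicity, and (iii) the instrument is excluded from the outcome, so that $Y_i(x,z)=Y_i(x)$. This paper asks which distributions of $(Y,X,Z)$ are compatible with all three assumptions.

For $K=2$, Theorem 3.1 of \citet{miranda} answers the question with a finite linear system in the probabilities of the compliance types. The outcome enters through one number per treatment, the overlap of two sub-densities. For $K\geq3$, Corollary 5.1 of that paper shows that the analogous overlap bounds are necessary, and makes no claim that they are sufficient.

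My main result, Theorem \ref{thm:main}, removes the requirement that the instrument be binary. It gives an explicit linear system that is sharp for any $K$, any outcome space, and any linear restriction on compliance types. Its solutions trace out the whole identified set for the type probabilities, and for $K=2$ it reduces to the system of \citet{miranda}. It has at most $2^{K^2}$ data-dependent coefficients per treatment. Theorem \ref{thm:size} shows that no sharp procedure that summarizes the data treatment by treatment, through integrals or continuous statistics, can improve this exponent.

Three further results locate the binary theorem within the general one. First, the overlap bounds are sharp precisely for the designs with a nesting property known as laminarity (Theorem \ref{thm:laminar}). Second, when $K=3$, adding four explicit inequalities per treatment makes them sharp for every design (Theorem \ref{thm:three}). Third, a violation with a binary instrument can always be seen in a binary recoding of the outcome. In general $K!$ categories suffice, and this is tight up to a factor $2^{O(\log^2K)}$ (Theorem \ref{thm:cells}).

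\medskip
\textbf{The sharp system:} Fix a treatment $x$. A unit's \emph{take-up set} is the set of instrument values at which it would take $x$. By exclusion, a unit with take-up set $S$ and $Y_i(x)=y$ appears at outcome $y$ in every arm $z\in S$. So at each $y$, the vector of the $K$ observed sub-densities must be split into non-negative multiples of the indicator vectors $\one_S$. Every split is a mixture of extreme splits that use only $K$ sets. The mixing weights could vary with $y$, which makes the problem infinite-dimensional. I show that it is enough to use weights that do not depend on $y$, provided that they satisfy a fixed list of balance equations.

\medskip
\textbf{Related work:} Testable implications of IV validity go back to \citet{pearl} and \citet{bp97}. \citet{kitagawa} gives sharp conditions for a binary instrument and treatment under monotonicity. \citet{kwonroth} allow a multi-valued treatment and arbitrary restrictions on type shares, with a binary instrument. Their conditions are equivalent to those of \citet{miranda}. \citet{bonet} found that a third instrument value brings new inequalities; see also \citet{km20}. \citet{song} characterize the model with a categorical outcome and unrestricted compliance, and \citet{bht} characterize encouragement designs.

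The closest general results for multi-valued instruments are those of \citet{kp} and \citet{bai}. Both allow support restrictions on potential outcomes, which I do not. \citet{kp} use a graph representation, and with a continuous outcome their inequalities are indexed by the partitions of its support. \citet{bai} use a linear system with one unknown for each joint value of potential treatments and outcomes, whose size grows with the support of the outcome. \citet{boushehrian} show that a sharp list of inequalities that are linear in the cell probabilities must be exponentially long in the number of outcome values. The size of the system below does not depend on the outcome.

The tools come from polyhedral geometry. Integrals of convex sets are used for identification by \citet{bmm}, and integrals of the feasible sets of a parametric linear program are the fiber polytopes of \citet{bs92}. The covering of the space of right-hand sides by optimal bases is due to \citet{ww}. \citet{bfs} obtain the secondary polytope as a linear image of the polytope of all triangulations. The balance equations I use are the cocircuit equations that \citet{dhss} found for the latter. I include proofs of the facts I need from this theory.

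Section \ref{sec:setup} sets up the model and Section \ref{sec:main} states the sharp system. Section \ref{sec:overlap} studies the overlap bounds. Section \ref{sec:size} contains the optimality results, and Section \ref{sec:conclusion} concludes. All proofs are in Appendix \ref{app}.

\section{The IV model: Notation and assumptions}\label{sec:setup}

\subsection{Response types and sub-densities}

Let $\cZ=\{1,\dots,K\}$ with $K\ge2$, where each value has positive probability. Let $\cX$ have $L$ elements. Let $\mu$ be a $\sigma$-finite measure on the outcome space $\cY$ that dominates the law of $Y$; that law itself will do. The data identify the sub-densities $\phi_{x,z}$, defined by
\begin{align}
\Prob[Y\in E,\,X=x\mid Z=z]=\int_E\phi_{x,z}\,d\mu .
\end{align}
I write $\phi_x(y)=(\phi_{x,z}(y))_{z\in\cZ}\in\R_+^K$.

An \emph{instrument-response type}, or compliance type, is a map $t:\cZ\to\cX$. A \emph{response type} is a pair $(t,(y_x)_{x\in\cX})$ that also lists one potential outcome for each treatment. Exclusion says that every unit has a response type, and random assignment says that it is independent of $Z$. Together they amount to the following.

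\begin{assumption}[Instrument validity]\label{as:valid}
There is a probability distribution $g$ over response types such that, for all $x$, $z$ and measurable $E\subset\cY$,
\begin{align}\label{eq:consistent}
g\big(t(z)=x,\ y_x\in E\big)=\int_E\phi_{x,z}\,d\mu .
\end{align}
\end{assumption}

\subsection{Restrictions on instrument-response types}

A \emph{design} is a non-empty set $\cR\subset\cX^{\cZ}$ of admissible types, and $\Delta(\cR)$ is the set of distributions on it. Let $A_Z$ be a known matrix and $r_Z$ a known or identified vector.

\begin{assumption}[Instrument-response restriction]\label{as:restr}
The distribution $p$ of $t$ under $g$ satisfies $p\in\Delta(\cR)$ and $A_Zp\leq r_Z$.
\end{assumption}

This is the class of restrictions in \citet{miranda}. The design could be absorbed into $A_Z$, but keeping it separate leads to smaller systems.

\begin{definition}
The \emph{identified set} $\mathcal P$ consists of the $p\in\Delta(\cR)$ that are the distribution of $t$ under some $g$ satisfying \eqref{eq:consistent}. The model is \emph{falsified} if no $p\in\mathcal P$ satisfies $A_Zp\le r_Z$.
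\end{definition}

The take-up set of type $t$ for treatment $x$ is $t^{-1}(x)\subset\cZ$. Let $\cH_x$ consist of the non-empty take-up sets of the types in $\cR$, together with all singletons. For $p\in\Delta(\cR)$ define $q_x(p)\in\R^{\cH_x}$ by
\begin{align}
q_{x,S}(p)=\sum_{t:\ t^{-1}(x)=S}p(t).
\end{align}

\section{The multi-valued instrument case}\label{sec:main}

I identify a set $S\subset\cZ$ with its indicator vector $\one_S\in\R^K$, and write $\cone(B)$ for the non-negative combinations of the members of $B$. The next objects depend on the design only.

\begin{definition}\label{def:bases}
Fix $x$, and fix a strictly positive $\gamma\in\R^K$ that is not in the span of any $K-1$ members of $\cH_x$.
\begin{enumerate}
\item A \emph{basis} $B$ is a collection of $K$ linearly independent members of $\cH_x$. For $b\in\R^K$, let $b^B\in\R^{\cH_x}$ be the unique vector that vanishes outside $B$ and satisfies $\sum_S b^B_S\one_S=b$.
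\item A basis $B$ \emph{covers} $b\in\R_+^K$ if $b+\varepsilon\gamma\in\cone(B)$ for all small $\varepsilon>0$.
\item A \emph{ridge} $D$ is a collection of $K-1$ linearly independent members of $\cH_x$ whose span has members of $\cH_x$ strictly on both sides. Those members form the sets $\cH_x^+(D)$ and $\cH_x^-(D)$.
\end{enumerate}
\end{definition}

If $B$ covers $b$, then $b^B\geq0$. The vector $\gamma$ only breaks ties on the boundary of the cone. The data enter through the vectors
\begin{align}\label{eq:M}
M_{x,B}=\int_{E_{x,B}}\phi_x(y)^B\,d\mu(y),\qquad E_{x,B}=\{y: B\text{ covers }\phi_x(y)\}.
\end{align}
The set $E_{x,B}$ is determined by the signs of $K$ linear combinations of sub-densities, so it is measurable and identified. The vector $M_{x,B}$ holds the coordinates, in the basis $B$, of the observed probabilities $\big(\Prob[Y\in E_{x,B},X=x\mid Z=z]\big)_{z\in\cZ}$.

\begin{theorem}[Sharp observable implications of multi-valued instruments]\label{thm:main}
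A distribution $p\in\Delta(\cR)$ belongs to $\mathcal P$ if and only if, for every $x\in\cX$, there are weights $\lambda_{x,B}\geq0$ on the bases of $\cH_x$ such that
\begin{align}
\sum_B\lambda_{x,B}\,M_{x,B}&=q_x(p),\label{eq:match}\\
\sum_{B:\ \gamma\in\cone(B)}\lambda_{x,B}&=1,\label{eq:norm}\\
\sum_{S\in\cH_x^+(D)}\lambda_{x,D\cup\{S\}}&=\sum_{S\in\cH_x^-(D)}\lambda_{x,D\cup\{S\}}\qquad\text{for every ridge }D.\label{eq:balance}
\end{align}
In particular, the following statements are equivalent:
\begin{enumerate}
\item Some distribution over response types satisfies Assumptions \ref{as:valid} and \ref{as:restr}.
\item The finite linear system \eqref{eq:match}--\eqref{eq:balance}, $\lambda\ge0$, $p\in\Delta(\cR)$, $A_Zp\le r_Z$ has a solution $(p,\lambda)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. To see why the system is sufficient, let a point $b$ move through $\R_+^K$. When it crosses a ridge, some bases stop covering it and others start. By \eqref{eq:balance} the two groups have equal weight, so by \eqref{eq:norm} the bases that cover $b$ always have total weight one. Hence
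\begin{align}\label{eq:h}
h_x(y)=\sum_{B\text{ covers }\phi_x(y)}\lambda_{x,B}\,\phi_x(y)^B
\end{align}
is a valid split of $\phi_x(y)$ at every $y$. Equation \eqref{eq:match} says that it gives each take-up set the right mass. For necessity, take any linear objective in these masses. It is maximized by solving a linear program at each $y$, and the optimal bases of these programs give a $0/1$ solution of \eqref{eq:norm}--\eqref{eq:balance}. Thus the splits \eqref{eq:h} attain the maximum of every linear objective, and by convexity they attain every feasible vector of masses.

There are at most $2^{K^2}/K!$ bases per treatment. Each weight appears in at most $2K+1$ equations, and at most $K$ of its coefficients depend on the data. With no restriction on types there are $3$ bases for $K=2$ and $29$ for $K=3$. Under the ordered monotonicity of \citet{ai95}, take-up sets are intervals. Intervals correspond linearly to the edges of the complete graph on $K+1$ vertices, and bases to its spanning trees, so there are at most $(K+1)^{K-1}$ bases.

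\medskip
\textbf{Comparison with \citet{miranda}:} For $T\subset\cZ$, define the overlap
\begin{align}
\Psi_{x,T}=\int\min_{z\in T}\phi_{x,z}\,d\mu .
\end{align}
Let $K=2$ and $\cH_x=\{\{1\},\{2\},\cZ\}$. The only ridge is $\{\cZ\}$. So the two bases that contain $\cZ$ have a common weight $\theta\in[0,1]$, and the third has weight $1-\theta$. Equation \eqref{eq:match} then says that $p$ matches the treatment probabilities and that the always-takers of $x$ have mass $\theta\Psi_{x,\cZ}$. This is Theorem 3.1 of \citet{miranda}, and \eqref{eq:h} is the proportional allocation used in its proof.

\section{Overlap bounds and laminar designs}\label{sec:overlap}

\subsection{When the overlap bounds are sharp}

For general $K$, Corollary 5.1 of \citet{miranda} shows that every $p\in\mathcal P$ satisfies
\begin{align}
\sum_{S\ni z}q_{x,S}(p)&=\Prob[X=x\mid Z=z]&&\text{for all }x,z,\label{eq:marg}\\
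\sum_{S\supseteq T}q_{x,S}(p)&\leq\Psi_{x,T}&&\text{for all }x\text{ and all }T\subset\cZ\text{ with }|T|\ge2.\label{eq:overlap}
\end{align}
A family of sets is \emph{laminar} if any two of its members are nested or disjoint.

\begin{theorem}\label{thm:laminar}
Suppose that $\cY$ contains two disjoint sets of positive measure. For any design $\cR$, the following statements are equivalent:
\begin{enumerate}
\item $\cH_x$ is laminar for every $x$.
\item For every observed distribution, $\mathcal P$ is the set of $p\in\Delta(\cR)$ that satisfy \eqref{eq:marg}--\eqref{eq:overlap}.
\item For every observed distribution and every $(A_Z,r_Z)$, the model is falsified if and only if no $p\in\Delta(\cR)$ satisfies \eqref{eq:marg}--\eqref{eq:overlap} and $A_Zp\le r_Z$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:overlap}. Every design with $K=2$ is laminar. So is every design that satisfies the unordered monotonicity of \citet{hp18}, because its take-up sets are nested. Ordered monotonicity with $K,L\geq3$ is not laminar. Neither is the partial monotonicity of \citet{mtw} with two binary instruments. For these two designs, the theorem says that the overlap bounds admit type distributions that the data rule out.

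\begin{remark}
The bounds can also miss gross violations when types are unrestricted. Let $X$ be uniform on $L\ge2$ values and independent of $Z$. Independently of both, let $Y=Z$ with probability $1-1/L$ and $Y=0$ otherwise. Every overlap in \eqref{eq:overlap} equals $L^{-2}$, so the uniform distribution on $\cX^\cZ$ satisfies \eqref{eq:marg}--\eqref{eq:overlap}. Yet the inequality $\int\max_z\phi_{x,z}\,d\mu\le1$ of \citet{pearl} fails as soon as $K\geq L+2$.
\end{remark}

\subsection{The three-valued instrument case}

For $K=3$ the weights can be eliminated. The result is a system with known coefficients, as in the binary case. I abbreviate $q_{ij}=q_{x,\{i,j\}}(p)$, $\Psi_{ij}=\Psi_{x,\{i,j\}}$, and so on, with $q_S=0$ if $S\notin\cH_x$.

\begin{theorem}\label{thm:three}
Let $K=3$. A distribution $p\in\Delta(\cR)$ belongs to $\mathcal P$ if and only if it satisfies \eqref{eq:marg}, \eqref{eq:overlap} and, for every $x$,
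\begin{align}
q_{ij}+q_{ik}+q_{123}&\leq\int\min\{\phi_{x,i},\ \phi_{x,j}+\phi_{x,k}\}\,d\mu\qquad\text{for }\{i,j,k\}=\{1,2,3\},\label{eq:ear}\\
q_{12}+q_{13}+q_{23}+2q_{123}&\leq\Psi_{12}+\Psi_{13}+\Psi_{23}-\Psi_{123}.\label{eq:sum}
\end{align}
\end{theorem}

Inequality \eqref{eq:ear} bounds the mass of units that take $x$ in arm $i$ and in at least one other arm. Inequality \eqref{eq:sum} bounds the expected number of arms beyond the first in which a unit takes $x$.

\section{How much of the outcome distribution is needed}\label{sec:size}

Both lower bounds in this section hold in the \emph{plain model}. There the treatment is binary, $\cX=\{0,1\}$, the outcome space is $\mathbb N$ with counting measure, and types are unrestricted. The bounds therefore reflect exclusion and random assignment alone.

\subsection{The number of statistics}

A \emph{statistic of treatment $x$} is a real function of $\phi_x$ of one of two kinds. Either it is continuous in the $L^1$ norm, or it equals $\int f(\phi_x)\,d\mu$ for a measurable $f$ that is positively homogeneous of degree one and bounded on the unit simplex. The overlaps and the coordinates of $M_{x,B}$ are examples.

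\begin{theorem}[Optimal size]\label{thm:size}
In any model, $2^{K^2}$ statistics per treatment determine $\mathcal P$. Conversely, suppose that $N$ statistics of treatment $1$, together with the entire function $\phi_0$, determine whether the plain model is falsified. Then $N\geq 2^{(1-o(1))K^2}$ as $K\to\infty$.
\end{theorem}

In particular, any sharp linear system whose coefficients are statistics of single treatments has at least $2^{(1-o(1))K^2}$ of them. The proof, in Appendix \ref{app:size}, has two steps. If one arm is a pure control arm, the untreated outcomes can reveal $p$, so a sharp test must decide whether any given $p$ is compatible with $\phi_1$. The answer is sensitive to the position of $\phi_1(y)$ relative to the hyperplanes spanned by $0/1$ vectors, and there are $2^{(1-o(1))K^2}$ of these.

\subsection{The number of outcome categories}

A \emph{recoding with $c$ categories} replaces $Y$ by $\kappa(X,Y)$, where $\kappa:\cX\times\cY\to\{1,\dots,c\}$ is measurable. The design and $(A_Z,r_Z)$ are held fixed. A recoding cannot create a violation, since $\kappa(x,y_x)$ can serve as the new potential outcome. It can, however, hide one.

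\begin{theorem}\label{thm:cells}\leavevmode
\begin{enumerate}
\item If a model is falsified, it remains falsified after some recoding with $K!$ categories.
\item Suppose that $n=\lfloor K-6\log_2K\rfloor-4$ is at least $2$. Some observed distribution falsifies the plain model, although none of its recodings with $n!$ categories does.
\end{enumerate}
\end{theorem}

For $K=2$, part 1 recovers the fact that one set of outcomes per treatment suffices, as in \citet{kitagawa} and \citet{kwonroth}. In general, it shows that a sharp criterion for categorical outcomes, such as that of \citet{song}, is sharp for arbitrary outcomes once it is applied to all recodings with $K!$ categories.

Part 1 uses a volume argument of the kind that bounds the number of facets of a $0/1$ polytope \citep{fkr}. Part 2 needs a cone that is generated by $0/1$ vectors and has very many facets. The first $0/1$ polytopes with superexponentially many facets were the random ones of \citet{bp01}. The cone I use comes from the permutohedron by writing one integer coordinate in binary. \citet{kuhne} uses a similar device to embed rational vector configurations in $0/1$ configurations, and I claim no priority for the cone itself.

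\section{Conclusion}\label{sec:conclusion}

The finite and sharp characterization available for binary instruments extends to every finite instrument, with the same freedom in the outcome and in the restrictions on compliance. Overlap bounds suffice exactly for laminar designs. In general the system of Theorem \ref{thm:main} takes their place, and its size is optimal to first order in the exponent. These are population results. The data enter \eqref{eq:match} as coefficients and not only as right-hand sides, and I have not developed inference for that system.

\appendix
\section{Proofs}\label{app}

\subsection{Proofs for section \ref{sec:main}}\label{app:main}

Let $\cH$ be a family of non-empty subsets of $\cZ$ that contains the singletons. I drop the subscript $x$ when a single treatment is involved. Write $Ah=\sum_{S}h_S\one_S$ for $h\in\R^\cH$, and $u(S)=\sum_{z\in S}u_z$ for $u\in\R^K$. For $b\in\R^K_+$ and $w\in\R^\cH$ let
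\[
P(b)=\{h\in\R_+^\cH:Ah=b\},\qquad V_w(b)=\max_{h\in P(b)}w\cdot h .
\]
The set $P(b)$ is non-empty and $\|h\|_1\le\|b\|_1$ on it. Hence $V_w$ is finite, concave and positively homogeneous, and
\begin{align}\label{eq:lip}
|V_w(b)-V_{w'}(b)|\le\|w-w'\|_\infty\|b\|_1 .
\end{align}
For an integrable $\phi:\cY\to\R_+^K$ let
\[
Q(\phi)=\Big\{\int h\,d\mu:\ h\text{ is measurable and }h(y)\in P(\phi(y))\text{ a.e.}\Big\}.
\]

\begin{lemma}\label{lem:split}
A distribution $p\in\Delta(\cR)$ belongs to $\mathcal P$ if and only if $q_x(p)\in Q(\phi_x)$ for every $x$.
\end{lemma}

\begin{proof}
Let $g$ satisfy \eqref{eq:consistent} and have type distribution $p$. For $S\in\cH_x$ put $\nu_S(E)=g(t^{-1}(x)=S,\,y_x\in E)$. By \eqref{eq:consistent}, $\sum_{S\ni z}\nu_S$ has density $\phi_{x,z}$. So each $\nu_S$ has a density $h_S\ge0$, with $Ah=\phi_x$ a.e.\ and $\int h\,d\mu=q_x(p)$.

Conversely, let $h_x$ witness $q_x(p)\in Q(\phi_x)$ for each $x$. Draw $t$ from $p$. Given $t$, draw the $y_x$ independently. If $S=t^{-1}(x)$ is non-empty, then $q_{x,S}(p)\ge p(t)>0$, and $y_x$ is drawn with density $h_{x,S}/q_{x,S}(p)$. Otherwise $y_x$ is a fixed point of $\cY$. Then $g(t(z)=x,\,y_x\in E)=\sum_{S\ni z}\int_Eh_{x,S}\,d\mu=\int_E\phi_{x,z}\,d\mu$.
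\end{proof}

Let $\Lambda$ be the set of $\lambda\geq0$ that satisfy \eqref{eq:norm} and \eqref{eq:balance}. The next two lemmas are versions of results in \citet{dhss} and \citet{ww}.

\begin{lemma}\label{lem:unity}
If $\lambda\in\Lambda$, then $\sum_{B\text{ covers }b}\lambda_B=1$ for every $b\in\R_+^K$. In particular, $\Lambda$ is compact.
\end{lemma}

\begin{proof}
The hyperplanes spanned by members of $\cH$ cut the open orthant into finitely many open cells. Each $\cone(B)$ is bounded by such hyperplanes, so it either contains a given cell or misses it. Define the weight of a cell as the sum of $\lambda_B$ over the cones that contain it.

Take two cells that are separated by a single hyperplane $H$. Choose a point $c$ of their common boundary that lies in the open orthant and on no other hyperplane. A cone $\cone(B)$ contains exactly one of the two cells if and only if $c$ is on its boundary. This means that $B=D\cup\{S\}$, where $D$ spans $H$, $c\in\cone(D)$, and $S\notin H$. The cone then contains the cell on the side of $S$. Since $H$ meets the open orthant, there are singletons on both of its sides, so each such $D$ is a ridge. Summing \eqref{eq:balance} over these $D$ shows that the two cells have equal weight.

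The orthant is convex, so a generic segment joins any two cells through steps of this kind. By \eqref{eq:norm}, the cell of $\gamma$ has weight one. Hence all cells have weight one. Since $\gamma$ is on none of the hyperplanes, $b+\varepsilon\gamma$ stays in one cell for all small $\varepsilon>0$, which gives the identity. Every basis covers the interior points of its cone, so $\lambda_B\le1$.
\end{proof}

Given $w\in\R^\cH$ and a basis $B$, let $u_B\in\R^K$ solve $u_B(S)=w_S$ for all $S\in B$. Call $w$ \emph{generic} if $u_B(S)\neq w_S$ for every $B$ and every $S\notin B$. This excludes finitely many hyperplanes, so generic vectors are dense. For generic $w$ let
\[
\mathcal B_w=\{B:\ u_B(S)\geq w_S\text{ for all }S\in\cH\}.
\]

\begin{lemma}\label{lem:optimal}
Let $w$ be generic.
\begin{enumerate}
\item If $B\in\mathcal B_w$ and $b\in\cone(B)$, then $V_w(b)=w\cdot b^B=u_B\cdot b$.
\item The indicator vector of $\mathcal B_w$ belongs to $\Lambda$.
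\item Each $b\in\R_+^K$ is covered by exactly one $B\in\mathcal B_w$, and $|\mathcal B_w|\le K!$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part 1:} For $h\in P(b)$ we have $w\cdot h\le\sum_Su_B(S)h_S=u_B\cdot b$, with equality at $h=b^B\in P(b)$.

\textbf{Part 2:} Let $U=\{u:u(S)\geq w_S\text{ for all }S\in\cH\}$. Its vertices are the $u_B$ with $B\in\mathcal B_w$. By genericity, the constraints that are tight at $u_B$ are exactly those in $B$.

Let $D$ be a ridge, with a normal vector $\ell$ that is positive on $\cH^+(D)$. The solutions of $u(S)=w_S$, $S\in D$, form a line $\{u^0+s\ell:s\in\R\}$. On this line each $S\in\cH^+(D)$ imposes a bound $s\ge s_S$, and each $S\in\cH^-(D)$ imposes a bound $s\le s_S$. The other constraints do not depend on $s$. The numbers $s_S$ are distinct by genericity, and $D\cup\{S\}\in\mathcal B_w$ if and only if $u^0+s_S\ell\in U$. If the line misses $U$, both sides of \eqref{eq:balance} are zero. Otherwise it meets $U$ in the interval from the largest lower bound to the smallest upper bound, and both sides equal one.

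The polyhedron $U$ is non-empty, and $u_z\geq w_{\{z\}}$ on it. So $u\cdot\gamma$ attains its minimum over $U$ at a vertex $u_B$, and the optimality conditions give $\gamma\in\cone(B)$. Suppose that also $\gamma\in\cone(B')$ with $B'\in\mathcal B_w$. By part 1,
\[
\sum_{S\in B'}\gamma^{B'}_S\big(u_B(S)-w_S\big)=V_w(\gamma)-V_w(\gamma)=0 .
\]
The coefficients $\gamma_S^{B'}$ are positive by the choice of $\gamma$. So every constraint in $B'$ is tight at $u_B$, and $B'=B$. This proves \eqref{eq:norm}.

\textbf{Part 3:} The first claim follows from part 2 and Lemma \ref{lem:unity}. It implies that the simplices $\operatorname{conv}(\{0\}\cup B)$, $B\in\mathcal B_w$, have disjoint interiors. They lie in the unit cube, and each has volume $|\det B|/K!\geq1/K!$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Write $M\lambda=\sum_B\lambda_BM_B$. By Lemma \ref{lem:split} it suffices to prove that $Q(\phi)=M\Lambda$.

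\underline{$\supseteq$:} Let $\lambda\in\Lambda$. By Lemma \ref{lem:unity}, the measurable function $h$ in \eqref{eq:h} is at each $y$ a convex combination of points of $P(\phi(y))$. Its integral is $M\lambda$.

\underline{$\subseteq$:} The set $M\Lambda$ is compact and convex, and it is non-empty by Lemma \ref{lem:optimal}. Suppose that $q=\int h\,d\mu\in Q(\phi)$ lies outside it. Then some $w$ satisfies $w\cdot q>\max_{\lambda\in\Lambda}w\cdot M\lambda$. The inequality is strict, so $w$ can be taken generic. Let $\lambda$ be the indicator of $\mathcal B_w$. By Lemma \ref{lem:optimal}, $\lambda\in\Lambda$ and
\[
w\cdot M\lambda=\int V_w(\phi(y))\,d\mu\ \geq\ \int w\cdot h(y)\,d\mu=w\cdot q ,
\]
which is a contradiction.
\end{proof}

The proof also shows that $Q(\phi)$ is a polytope, and that for generic $w$
\begin{align}\label{eq:support}
\max_{q\in Q(\phi)}w\cdot q=\int V_w(\phi)\,d\mu .
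\end{align}
By \eqref{eq:lip}, this identity holds for every $w$.

\subsection{Proofs for section \ref{sec:overlap}}\label{app:overlap}

Let $f$ be concave and positively homogeneous on $\R_+^K$. Then $f$ is superadditive, so $\sum_Sh_Sf(\one_S)\le f(b)$ for $h\in P(b)$. Hence every $q\in Q(\phi)$ satisfies
\begin{align}\label{eq:jensen}
\sum_Sf(\one_S)\,q_S\le\int f(\phi)\,d\mu .
\end{align}
Linear $f$ give \eqref{eq:marg}, and $f(b)=\min_{z\in T}b_z$ gives \eqref{eq:overlap}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:laminar}}]
\underline{$1\Rightarrow2$:} Necessity was just shown. Let $p$ satisfy \eqref{eq:marg}--\eqref{eq:overlap}, fix $x$, and put $q=q_x(p)$. I define functions $h_S\geq0$, in order of decreasing $|S|$, such that $\int h_S\,d\mu=q_S$ and
\begin{align}\label{eq:induct}
\sum_{S'\supseteq S}h_{S'}\le\min_{z\in S}\phi_z .
\end{align}
By laminarity, the strict supersets of $S$ in $\cH$ form a chain. If there are any, apply \eqref{eq:induct} to the smallest. In either case the residual $\rho_S=\min_{z\in S}\phi_z-\sum_{S'\supsetneq S}h_{S'}$ is non-negative. Its integral is $\Psi_S-\sum_{S'\supsetneq S}q_{S'}$. This is at least $q_S$, by \eqref{eq:overlap} or, for a singleton, by \eqref{eq:marg}. Set $h_S=\theta\rho_S$, with $\theta\in[0,1]$ chosen so that the integral is $q_S$. Then \eqref{eq:induct} holds for $S$.

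For $S=\{z\}$ the two sides of \eqref{eq:induct} have the same integral, by \eqref{eq:marg}. So $Ah=\phi$ a.e., and $p\in\mathcal P$ by Lemma \ref{lem:split}.

\underline{$2\Rightarrow3$:} This follows from the definition of falsification.

\underline{$3\Rightarrow1$:} Suppose that $t,t'\in\cR$ have take-up sets $S,S'$ for $x$ that are neither nested nor disjoint. Let $p$ put mass $1/2$ on each of these types, and choose $(A_Z,r_Z)$ so that $p$ is the only distribution allowed. Take probability densities $f_0,f_1$ with $f_0f_1=0$, and define the data by
\[
\phi_x=\tfrac12\big(f_0\one_{S\cup S'}+f_1\one_{S\cap S'}\big),\qquad
\phi_{x'}=\tfrac12f_0\big(\one_{t^{-1}(x')}+\one_{t'^{-1}(x')}\big)\quad(x'\neq x).
\]
Since $\one_{S\cup S'}+\one_{S\cap S'}=\one_S+\one_{S'}$, each arm has total mass one and \eqref{eq:marg} holds. For $x'\ne x$ we have $\Psi_{x',T}=\min_{z\in T}\Prob[X=x'\mid Z=z]$, so \eqref{eq:overlap} follows from \eqref{eq:marg}. For $x$, the left side of \eqref{eq:overlap} is $1$ if $T$ lies in both $S$ and $S'$, is $1/2$ if it lies in exactly one, and is $0$ otherwise. In the first two cases $\Psi_{x,T}$ takes the same value. So \eqref{eq:overlap} holds.

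Suppose that $h$ witnessed $q_x(p)\in Q(\phi_x)$. Only $h_S$ and $h_{S'}$ can be non-zero. On $\{f_1>0\}$ both vanish a.e., because $\phi_{x,z}=0$ there for $z\in S\setminus S'$ and for $z\in S'\setminus S$. But $\phi_{x,z}>0$ on that set for $z\in S\cap S'$. Hence $p\notin\mathcal P$, and the model is falsified although the overlap system is feasible.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:three}}]
Whether a given $p\in\Delta(\cR)$ lies in $\mathcal P$ does not change when the design is enlarged. So I take $\cH$ to consist of all seven non-empty sets. Consider the eight concave functions
\begin{gather*}
m_{ij}=\min\{b_i,b_j\},\qquad m_{123}=\min\{b_1,b_2,b_3\},\qquad n_i=\min\{b_i,b_j+b_k\},\\
s=b_1+b_2+b_3-\max_zb_z=m_{12}+m_{13}+m_{23}-m_{123}.
\end{gather*}
For these functions \eqref{eq:jensen} reads \eqref{eq:overlap}, \eqref{eq:ear} and \eqref{eq:sum}, which proves necessity.

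For sufficiency, I claim that for generic $w$ the function $V_w$ is a linear function plus a non-negative combination of the eight. Grant this, and let $q=q_x(p)$ satisfy the stated conditions. Since $w_S\le V_w(\one_S)$ and $q\geq0$,
\[
w\cdot q\le\sum_SV_w(\one_S)q_S\le\int V_w(\phi)\,d\mu .
\]
This holds for a dense set of $w$. By \eqref{eq:support}, $q$ lies in the polytope $Q(\phi)$, and Lemma \ref{lem:split} applies.

To prove the claim, recall that $V_w$ is linear on each cone of $\mathcal B_w$. The planes that are spanned by two members of $\cH$ and meet the open orthant are $b_i=b_j$ and $b_i=b_j+b_k$. The plane $b_i=b_j+b_k$ contains only the two members in $D=\{\{i,j\},\{i,k\}\}$, and it meets the orthant in $\cone(D)$. By the proof of Lemma \ref{lem:optimal}, either no basis in $\mathcal B_w$ contains $D$, or exactly one on each side does. So the jump of the gradient of $V_w$ is constant along this plane. By concavity it equals the jump of $c_in_i$ for some $c_i\geq0$.

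Therefore $f=V_w-\sum_ic_in_i$ is linear on each of the six cones $\{b_i\ge b_j\ge b_k\geq0\}$. Across the planes $b_i=b_j$ it has the same concave jumps as $V_w$. Subtract a linear function so that $f$ vanishes at the singletons, and put $v_S=f(\one_S)$. Concavity across the walls between the six cones gives $v_{ij}\geq0$ and $v_{123}\geq v_{ij}+v_{ik}$. That is, $v$ is a three-player convex game in the sense of \citet{shapley}. Label the arms so that $v_{12}$ is the smallest $v_{ij}$. Then
\[
f=v_{12}\,s+(v_{13}-v_{12})\,m_{13}+(v_{23}-v_{12})\,m_{23}+(v_{123}-v_{13}-v_{23})\,m_{123},
\]
because both sides are linear on the six cones and agree at the seven vectors $\one_S$. All four coefficients are non-negative, which proves the claim.
\end{proof}

\subsection{Proofs for section \ref{sec:size}}\label{app:size}

Both lower bounds use the following construction. Let $k<K$, and apply the notation of Appendix \ref{app:main} to the family of all non-empty subsets of $\{1,\dots,k\}$. Take $\phi:\mathbb N\to\R_+^k$ and $q\geq0$ with $Aq=\int\phi\,d\mu$ and $\sum_Sq_S\le1$. Put $q_\emptyset=1-\sum_Sq_S$, and fix distinct outcomes $o_S$ for all $S\subset\{1,\dots,k\}$. Define data $\mathcal D(\phi,q)$ for the plain model by
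\[
\phi_{1,z}=\phi_z\ \ (z\le k),\qquad\phi_{1,z}=0\ \ (z>k),\qquad\phi_{0,z}(o_S)=q_S\,1\{z\notin S\},
\]
with $\phi_0=0$ at all other outcomes. Each arm has total mass one, and $\phi_0$ depends only on $q$.

\begin{lemma}\label{lem:pin}
The data $\mathcal D(\phi,q)$ satisfy Assumption \ref{as:valid} if and only if $q\in Q(\phi)$.
\end{lemma}

\begin{proof}
Let $h$ witness $q\in Q(\phi)$. Draw $S$ with probability $q_S$, and set $t=\one_S$ and $y_0=o_S$. Draw $y_1$ from $h_S/q_S$, or arbitrarily if $S=\emptyset$. This distribution satisfies \eqref{eq:consistent}.

Conversely, let $g$ satisfy \eqref{eq:consistent}. Nobody is treated in arm $K$, so $g(y_0=o_S)=q_S$. Moreover $g(y_0=o_S,\,t(z)=0)$ equals $q_S$ for $z\notin S$ and $0$ for $z\in S$. So $t=\one_S$ almost surely on the event $\{y_0=o_S\}$. Hence the take-up set for treatment $1$ has distribution $q$, and $q\in Q(\phi)$ by Lemma \ref{lem:split}.
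\end{proof}

\begin{lemma}\label{lem:dim}
The linear span $W$ of the functions $V_w$ on $\R_+^k$ has finite dimension $d\geq2^{(1-o(1))k^2}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: each $V_w$ bends along few hyperplanes.} Any $w$ is a limit of generic vectors, and along a subsequence these share the same collection of bases in Lemma \ref{lem:optimal}. By that lemma and \eqref{eq:lip}, $V_w$ is linear on each of at most $k!$ cones $\cone(B)$ that cover the orthant. There are finitely many such coverings, so $d$ is finite. Each cone has $k$ facets. Choosing $d$ functions $V_w$ that span $W$, we obtain a list of at most $d\,k\,k!$ hyperplanes outside which every member of $W$ is differentiable in the open orthant.

\textbf{Step 2: the list contains every non-coordinate hyperplane spanned by $0/1$ vectors.} Let $H=\{b:\ell\cdot b=0\}$ be such a hyperplane, spanned by a collection $D$ of $k-1$ sets. If the non-zero entries of $\ell$ all had one sign, the members of $D$ would avoid the support of $\ell$, and $H$ would be a coordinate hyperplane. So there are singletons $S^+,S^-$ with $\ell(S^+)>0>\ell(S^-)$.

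Put $w_S=\min\{0,\ell(S)\}$. Then $V_w(b)\le\min\{0,\ell\cdot b\}$ everywhere. Equality holds on $\cone(B)$ for $B=D\cup\{S^+\}$ and $B=D\cup\{S^-\}$, as $h=b^B$ shows. Together these two cones form a neighborhood of the relative interior of $\cone(D)$. So $V_w$ is not differentiable at any point of that relatively open subset of $H$. Finitely many other hyperplanes cannot cover this subset, so $H$ is on the list.

\textbf{Step 3: counting.} I use the theorem of \citet{tikhomirov} that a $k\times k$ matrix with independent uniform $0/1$ entries is singular with probability $\eta_k=(1/2+o(1))^k$. Let $F$ be the number of $0/1$ vectors in the span of the first $k-1$ rows. The matrix is singular when its last row is one of them, so $\mathbb E F\le2^k\eta_k=2^{o(k)}$. The first $k-1$ rows are dependent with probability at most $\eta_k$.

By Markov's inequality, for large $k$ at least half of the $2^{k(k-1)}$ choices of these rows span a hyperplane with $F\le4\cdot2^k\eta_k$. Each such hyperplane arises from at most $(4\cdot2^k\eta_k)^{k-1}=2^{o(k^2)}$ choices. So $0/1$ vectors span at least $2^{(1-o(1))k^2}$ hyperplanes. By Steps 1 and 2, this number is at most $d\,k\,k!+k$. Since $k\,k!=2^{o(k^2)}$, the bound follows.
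\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:size}}]
By Theorem \ref{thm:main}, $\mathcal P$ is determined by the coordinates $(M_{x,B})_S$ with $S\in B$. There are at most $K\cdot2^{K^2}/K!\le2^{K^2}$ of these per treatment.

For the converse let $k=K-1$. Point evaluations span the dual of $W$, so there are $b_1,\dots,b_d\in\R_+^k$ whose evaluations form a basis of it. For $\alpha\in(0,\infty)^d$, let $\phi^\alpha(j)=\alpha_jb_j$ for $j=1,\dots,d$, and let $\phi^\alpha=0$ elsewhere. By \eqref{eq:support},
\[
\max_{q\in Q(\phi^\alpha)}w\cdot q=\sum_j\alpha_jV_w(b_j).
\]
By the choice of the $b_j$, distinct $\alpha$ therefore give distinct sets $Q(\phi^\alpha)$.

Fix a small $\alpha^0$ such that $\bar b=\sum_j\alpha_j^0b_j$ has $\|\bar b\|_1\le1$. The set of $\alpha\in(0,\infty)^d$ with $\sum_j\alpha_jb_j=\bar b$ is a non-empty open subset of an affine space of dimension at least $d-k$. A statistic of either kind is continuous in $\alpha$; those of the second kind are linear in it. Suppose that $N<d-k$. By invariance of domain, two points $\alpha\neq\alpha'$ of this set give the same $N$ statistics.

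Choose $q$ in exactly one of $Q(\phi^\alpha)$ and $Q(\phi^{\alpha'})$. Then $Aq=\bar b$ and $\sum_Sq_S\le1$, so $\mathcal D(\phi^\alpha,q)$ and $\mathcal D(\phi^{\alpha'},q)$ are both defined. They have the same $\phi_0$ and the same statistics. By Lemma \ref{lem:pin}, exactly one of them falsifies the model, a contradiction. So $N\geq d-k$, and Lemma \ref{lem:dim} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cells}}]
\textbf{Part 1:} Let $\mathcal P_0=\{p\in\Delta(\cR):A_Zp\le r_Z\}$. If it is empty, any recoding works. Otherwise, by Lemma \ref{lem:split}, the polytopes $\{(q_x(p))_x:p\in\mathcal P_0\}$ and $\prod_xQ(\phi_x)$ are disjoint. By strict separation and \eqref{eq:support}, there are generic vectors $w_x$ with
\begin{align}\label{eq:sep}
\min_{p\in\mathcal P_0}\sum_xw_x\cdot q_x(p)>\sum_x\int V_{w_x}(\phi_x)\,d\mu .
\end{align}
Let $\kappa(x,y)$ label the unique basis in $\mathcal B_{w_x}$ that covers $\phi_x(y)$. By Lemma \ref{lem:optimal}, at most $K!$ labels are needed. The recoded sub-density at label $B$ is $\int_{E_{x,B}}\phi_x\,d\mu$. It lies in $\cone(B)$, where $V_{w_x}$ is linear. So the right side of \eqref{eq:sep} is unchanged by the recoding, and the recoded data falsify the model.

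\textbf{Part 2:} Let $m$ be the number of binary digits of $n^2$, and let $k=n+3m$. Since $m\le2\log_2K+1$, we have $k<K$. Name the first $k$ arms $1,\dots,n$ and $a_j,a_j',e_j$ for $0\le j<m$.

\emph{The sets.} Let $\cG$ consist of $\{a_j,e_j\}$ and $\{a_j',e_j\}$ for $j<m$, and of $\{a_j,a_j',e_{j+1}\}$ for $j<m-1$. A vector $u\in\R^k$ has $u(S)=0$ for all $S\in\cG$ if and only if, for some $\tau\in\R$,
\[
u_{e_j}=2^j\tau,\qquad u_{a_j}=u_{a_j'}=-2^j\tau\qquad(0\le j<m).
\]
For non-empty $T\subset\{1,\dots,n\}$, let $\hat T$ consist of $T$ and of those $a_j$ for which $2^j$ appears in the binary expansion of $|T|^2$. Let $S_*=\{a_0\}$. For $u$ as above,
\begin{align}\label{eq:gadget}
u(\hat T)=u(T)-\tau|T|^2,\qquad u(S_*)=-\tau .
\end{align}
Let $\cF_0$ consist of $\cG$ and all the sets $\hat T$. For each ordering $\pi$ of $\{1,\dots,n\}$, let $\cF_\pi$ consist of $\cG$, of $S_*$, and of the sets $\hat T$ with $T$ a non-empty initial segment of $\pi$. Let $u^\pi$ be the vector with $\tau=1$ that assigns $1,3,\dots,2n-1$ to the first $n$ arms in the order $\pi$. Three facts follow from \eqref{eq:gadget}.
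\begin{enumerate}
\item[(a)] The vector $u^\pi$ is non-negative on $\cF_0$, vanishes on $\cF_\pi\setminus\{S_*\}$, and has $u^\pi(S_*)=-1$. Indeed, $r$ distinct positive odd numbers sum to at least $r^2$, with equality for the smallest $r$.
\item[(b)] The family $\cF_0$ spans $\R^k$. A vector that vanishes on it has $u_1=\dots=u_n=\tau$ and $u_1+u_2=4\tau$, so it is zero.
\item[(c)] If $\pi\neq\pi'$, then $(\cF_\pi\cup\cF_{\pi'})\setminus\{S_*\}$ spans $\R^k$. A vector that vanishes on it equals both $\tau u^\pi$ and $\tau u^{\pi'}$, so $\tau=0$.
\end{enumerate}

\emph{The data.} Use $n!+1$ treated outcomes, indexed by $i=0$ and by the orderings $i=\pi$. Let $h^i$ have coordinate $1$ on the members of $\cF_i$ and $0$ elsewhere, and put $\phi(i)=Ah^i$. By (b), there is a vector $v$ supported on $\cF_0\cup\{S_*\}$ with $Av=0$ and $v_{S_*}=-1$. Put
\[
q=\sum_ih^i+\delta v .
\]
For small $\delta>0$ we have $q\geq0$, and $Aq=\sum_i\phi(i)$. Multiplying $\phi$ and $q$ by a common small constant ensures that $\sum_Sq_S\le1$. This does not affect membership in $Q$, so I leave the constant implicit.

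\emph{The data falsify the model.} Suppose that $q=\sum_i\tilde h^i$ with $\tilde h^i\in P(\phi(i))$. Each $\tilde h^i$ is supported on $\cF_0\cup\{S_*\}$, because $q$ is. By (a),
\[
-\tilde h^\pi_{S_*}\le\sum_S u^\pi(S)\,\tilde h_S^\pi=u^\pi\cdot\phi(\pi)=-1
\]
for every $\pi$. So $q_{S_*}\geq n!$, whereas $q_{S_*}=n!-\delta$. Hence $q\notin Q(\phi)$, and $\mathcal D(\phi,q)$ falsifies the model by Lemma \ref{lem:pin}.

\emph{Merging two outcomes hides the violation.} Let $\phi'$ be obtained by merging two outcomes $i\neq i'$. At least one of them is an ordering, so $S_*\in\cF_i\cup\cF_{i'}$. By (b) or (c), there is a vector $v'$ supported on $\cF_i\cup\cF_{i'}$ with $Av'=0$ and $v'_{S_*}=-1$. Then $v-v'$ is supported on $\cF_0$, and $A(v-v')=0$.

Assign $h^i+h^{i'}+\delta v'$ to the merged outcome, and $h^l$ to every other outcome $l$. Then add $\delta(v-v')$ at outcome $0$, or at the merged outcome if it includes $0$. Only positive coordinates are perturbed. There are finitely many pairs $(i,i')$, so one small $\delta$ keeps all coordinates non-negative for every pair. The result is a split of $\phi'$ with total $q$. By Lemma \ref{lem:pin}, $\mathcal D(\phi',q)$ satisfies Assumption \ref{as:valid}.

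A recoding of $\mathcal D(\phi,q)$ with $n!$ categories gives the same label to two of the $n!+1$ treated outcomes. It is therefore a recoding of some $\mathcal D(\phi',q)$, and it does not falsify the model.
\end{proof}

\end{document}
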